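# The Complexity Certificate of FAMA over Long Horizons: A Dichotomy and the Limits of Linear Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iteration bound of Pu, Zeilinger and Jones for the fast alternating minimization algorithm (FAMA) in model predictive control (MPC) is proportional to $\Lambda_N$, the worst-case norm of a Lagrange multiplier over the feasible states. We ask how $\Lambda_N$ grows with the horizon $N$ for a fixed plant, and how much of this growth off-line preconditioning can remove. We consider controllable plants with bounded polytopic constraints around the origin, positive definite weights and the LQR terminal cost. FAMA is cold-started and uses a constant step-size.

We first prove a dichotomy. If the null-controllable sets are finitely determined, $\Lambda_N$ is bounded for large $N$. Otherwise $\Lambda_N$ grows at least exponentially, and so does the number of iterations that FAMA actually needs, under every diagonal scaling. Next, for $n$ states and a polyhedral terminal set, we show that redundant linear inequalities reduce the iteration count at fixed accuracy to $\Lambda_N^{\min\{1,(n-1)/4\}}$, up to factors polynomial in $N$ and $\log\Lambda_N$. Finally, for every $n\ge2$ we give a plant on which no equivalent system of linear inequalities, of any size, attains a smaller exponent.

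## I. Introduction

A real-time MPC controller needs an iteration budget that suffices for every state it may meet. For dual first-order methods, the budget depends on a condition number and on a bound for the optimal Lagrange multipliers. Pu, Zeilinger and Jones [16] derive such a certificate for FAMA. They estimate the multiplier bound by sum-of-squares relaxations or by sampling, and they improve the condition number by scaling the constraints. The horizon is fixed throughout.

The effect of the horizon on the condition number is well understood. McInerney, Kerrigan and Constantinides give horizon-independent spectral bounds in [12] and a horizon-independent preconditioner in [13]. They note in [12] that no horizon-independent bound on the multipliers is known. For a given horizon, multiplier bounds are obtained by mixed-integer programming in [15] and from strict feasibility in, e.g., [14]. The infinite-horizon method of [17] has a bound in terms of the multiplier of one initial state. The preconditioners in [8], [9] and [16] select a metric for a given list of constraints.

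This leaves two questions. For which plants does one iteration budget serve all horizons and all feasible states? When there is no such budget, can a better description of the constraints help? The contributions of this paper, all under Assumption 2.2 and for cold-started FAMA with a constant step-size, are as follows.

- **Dichotomy:** The multiplier bound $\Lambda_N$ is bounded for large $N$ exactly when the null-controllable sets are finitely determined. Otherwise it is at least exponential. FAMA then needs exponentially many iterations to reach even relative error $1/2$, under any diagonal scaling and any restart rule (Theorem 3.5).
- **Sampling:** The mean multiplier norm over the feasible set is $O(N)$. With high probability, the largest norm among uniform samples obeys a bound independent of $N$. Sampling therefore misses the exponential growth (Proposition 4.1).
- **Preconditioning:** For polyhedral terminal sets, multipliers computed off-line can be reused as redundant constraints. Up to factors polynomial in $N$ and $\log\Lambda_N$, this lowers the iteration count at fixed accuracy to $\Lambda_N^{\theta_n}$, where $\theta_n=\min\{1,(n-1)/4\}$ (Theorem 5.3).
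- **Optimality:** For each $n\ge2$, there is a plant on which the best equivalent system of linear inequalities needs $\Lambda_N^{\theta_n+o(1)}$ iterations (Theorem 6.1). From five states on, such preconditioning cannot in general improve the exponential rate at all.

| Number of states $n$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Exponent $\theta_n$ | 0 | 1/4 | 1/2 | 3/4 | 1 |

Table I: Best exponent of $\Lambda_N$ that lossless linear preconditioning guarantees for all plants with $n$ states.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\mathbf 1$ for a vector of ones and $C_i$ for the $i$-th row of a matrix $C$. The positive part of $a$ is $a_+$. The positive constants $c,c_1,c_2$, and those implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$, depend only on the data in Assumption 2.2. They never depend on the horizon, the initial state, the accuracy or the preconditioner.

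### B. The MPC problem and its certificate

*Problem 2.1:*

$$
\begin{aligned}
V_N(\bar x)=\min\quad&\sum_{t=0}^{N-1}\ell(x_t,u_t)+x_N^TPx_N\\
\text{s.t.}\quad&x_0=\bar x\in\mathbb R^n,\quad x_N\in\mathbb X_f,\\
&x_{t+1}=Ax_t+Bu_t,\quad (x_t,u_t)\in\mathbb Y,\quad t=0,\dots,N-1 .
\end{aligned}
$$

*Assumption 2.2:* The following data do not depend on $N$.

- The pair $(A,B)$ is controllable.
- The set $\mathbb Y=\{(x,u)\mid F_xx+F_uu\le\mathbf 1\}$ is bounded.
- The stage cost is $\ell(x,u)=x^TQx+u^TRu$ with $Q,R\succ0$. The matrices $P$ and $K$ are the cost matrix and the gain of the associated LQR.
- The terminal set $\mathbb X_f$ is a polyhedron $\{F_fx\le\mathbf 1\}$, possibly $\mathbb R^n$, or an ellipsoid $\{|Ex-e|\le1\}$ with $|e|<1$.

Let $\mathbb X_N$ be the set of feasible initial states. In the variables $v_t=(R+B^TPB)^{1/2}(u_t-Kx_t)$, the cost equals $\bar x^TP\bar x+|v|^2$. Problem 2.1 becomes

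$$
U(\bar x)=\min\{|v|^2\mid b(\bar x)-Cv\in\mathbb K\},\qquad b(\bar x)=b_0-S\bar x, \tag{1}
$$

where $\mathbb K$ is a non-negative orthant, or its product with a second-order cone. We denote the minimizer by $v^\star(\bar x)$.

Since $A+BK$ is stable, $\|C\|,\|S\|\lesssim1$. Since $\mathbb Y$ is bounded, we can fix $\bar U$ with $1\le\bar U\lesssim N$ and $U\le\bar U$ on $\mathbb X_N$, whatever the terminal set. The rows of $C$ that belong to a given stage do not depend on $N$, apart from trailing zeros. Distances in $v$ are equivalent, uniformly in $N$, to distances between state-input trajectories from the same initial state.

The Lagrangian, its minimizer and the dual function are

$$
L(v,\lambda)=|v|^2+\lambda^T(Cv-b(\bar x)),\qquad v(\lambda)=-\tfrac12C^T\lambda,\qquad D(\lambda)=-\tfrac14|C^T\lambda|^2-\lambda^Tb(\bar x).
$$

We write $D(\lambda;\bar x)$ when the state matters. Completing the square gives

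$$
L(w,\lambda)=D(\lambda)+|w-v(\lambda)|^2\qquad\text{for all }w,\lambda. \tag{2}
$$

Let $\lambda^\star(\bar x)$ be the optimal multiplier of least norm, with $|\lambda^\star(\bar x)|=\infty$ if none exists. The quantity estimated in [16, Section VI] is

$$
\Lambda_N=\sup_{\bar x\in\mathbb X_N}|\lambda^\star(\bar x)| .
$$

### C. Fast alternating minimization algorithm

Both splittings in [16] have the dual function $D$, up to a constant, and their step-size rules imply $\tau\|C\|^2\le2$. Eliminating the auxiliary variables gives Algorithm 1. We initialize the momentum as in FISTA [3].

**Algorithm 1** Cold-started FAMA

**Require:** $\lambda^0=\hat\lambda^1=0$, $\alpha_1=1$, and $\tau>0$ with $\tau\|C\|^2\le2$

**for** $k=1,2,\dots$ **do**

1. $\hat v^k=v(\hat\lambda^k)$
2. $\lambda^k=\mathbf{Pr}_{\mathbb K}\big(\hat\lambda^k+\tau(C\hat v^k-b(\bar x))\big)$, where $\mathbf{Pr}$ is the Euclidean projection
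3. $\alpha_{k+1}=\big(1+\sqrt{4\alpha_k^2+1}\big)/2$ and $\beta_k=(\alpha_k-1)/\alpha_{k+1}$
4. $\hat\lambda^{k+1}=\lambda^k+\beta_k(\lambda^k-\lambda^{k-1})$

**end for**

The primal iterates are $v^k=v(\lambda^k)$. Recall that $(k+1)/2\le\alpha_k\le k$ and $\sum_{j\le k}\alpha_j=\alpha_k^2$. The following estimates are standard [3], [4], [18]. We prove them because we need comparison points $\nu$ that are not optimal.

*Lemma 2.3:* For all $k\ge1$ and $\nu\in\mathbb K$,

$$
|\lambda^k-\lambda^{k-1}|^2\le2\tau D(\lambda^k), \tag{3}
$$

$$
D(\lambda^k)\ge\sum_{j=1}^k\frac{\alpha_j}{\alpha_k^2}L(\hat v^j,\nu)-\frac{|\nu|^2}{2\tau\alpha_k^2}. \tag{4}
$$

Inequality (3) also holds for arbitrary momentum coefficients $\beta_k\in[0,1]$.

*Proof:* By (2) and the step-size rule, $D(\lambda^k)\ge L(\hat v^k,\lambda^k)-|\lambda^k-\hat\lambda^k|^2/(2\tau)$. The point $\lambda^k$ maximizes the strongly concave function $L(\hat v^k,\cdot)-|\cdot-\hat\lambda^k|^2/(2\tau)$ over $\mathbb K$. Hence, for $\mu\in\mathbb K$,

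$$
D(\lambda^k)\ge L(\hat v^k,\mu)+\frac{|\mu-\lambda^k|^2-|\mu-\hat\lambda^k|^2}{2\tau}.
$$

Take $\mu=\lambda^{k-1}$ and use $L(\hat v^k,\mu)\ge D(\mu)$. The quantity $D(\lambda^k)-|\lambda^k-\lambda^{k-1}|^2/(2\tau)$ is then non-decreasing in $k$ and non-negative at $k=1$. This proves (3).

Next take $\mu=(1-1/\alpha_k)\lambda^{k-1}+\nu/\alpha_k$. With $z^k=\lambda^{k-1}+\alpha_k(\lambda^k-\lambda^{k-1})$, $z^0=0$ and $\alpha_0=0$, we get

$$
\alpha_k^2D(\lambda^k)\ge\alpha_{k-1}^2D(\lambda^{k-1})+\alpha_kL(\hat v^k,\nu)+\frac{|\nu-z^k|^2-|\nu-z^{k-1}|^2}{2\tau}.
$$

Summation proves (4). ■

For feasible $\bar x$ and $\nu\in\mathbb K$, relations (2) and (4) imply

$$
|v^k-v^\star|^2\le U(\bar x)-D(\lambda^k)\le U(\bar x)-D(\nu)+\frac{2|\nu|^2}{\tau(k+1)^2}. \tag{5}
$$

Taking $\nu=\lambda^\star(\bar x)$ and $\tau=2/\|C\|^2$ gives the certificate of [16] in the form

$$
|v^k-v^\star|\lesssim\Lambda_N/(k+1). \tag{6}
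$$

## III. Dependence of the Certificate on the Horizon

In this section, we show that the cost of the $k$-th iterate is $O(\log k)$ for every plant. The dichotomy follows by comparing this with the optimal cost.

### A. Null-controllable sets

A trajectory is called admissible if its state-input pairs lie in $\mathbb Y$. Let $\mathbb A_t$ be the set of states that have an admissible trajectory of $t$ steps. Let $\mathbb S_t\subseteq\mathbb A_t$ be the set of those for which such a trajectory ends at the origin. The sets $\mathbb S_t$ increase with $t$. By controllability, $\mathbb S_n$ is a neighborhood of the origin.

*Definition 3.1:* The plant is *finitely determined* if $\mathbb S_{t+1}=\mathbb S_t$ for some $t$.

In that case all later sets also equal $\mathbb S_t$. The property depends only on $(A,B,\mathbb Y)$.

Fix $\eta\in(0,1)$ with $\eta\mathbb A_1\subseteq\mathbb S_n$. The next lemma is a form of the classical convergence of null-controllable sets, see [6].

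*Lemma 3.2:* For each $d\in(0,1/2]$ there is an integer $T(d)$, with $n\le T(d)\lesssim\log(1/d)$, such that $(1-d)\mathbb A_{T(d)}\subseteq\mathbb S_{T(d)}$.

*Proof:* Let $s_j=1-(1-\eta)^j$. The sets are convex and contain the origin, so it suffices to show $s_j\mathbb A_{jn}\subseteq\mathbb S_{jn}$. This holds for $j=1$.

Let $x\in\mathbb A_{(j+1)n}$. In $n$ admissible steps, $x$ can be steered to some $x'\in\mathbb A_{jn}$, and $\eta x$ can be steered to the origin. Combine these trajectories with weights $s_j$ and $1-s_j$. The result steers $s_{j+1}x$ to $s_jx'$, which lies in $\mathbb S_{jn}$ by induction. ■

### B. Growth of the primal iterates

*Definition 3.3:* A *scaling* multiplies each stage inequality by a positive number. It may also replace the terminal constraint by any linear or second-order cone constraints on $x_N$ that hold at $x_N=0$. Algorithm 1 is then applied to the new data $\tilde C,\tilde b$, with $\tau\|\tilde C\|^2\le2$.

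A scaling may depend on $N$. The definition covers the diagonal preconditioner and the reshaped, origin-centered terminal ellipsoid of [16, Section VII].

*Theorem 3.4:* Let Assumption 2.2 hold and $N\ge n$. For every scaling, every state feasible for the scaled problem and every choice of $\beta_k\in[0,1]$,

$$
|v^k|^2\lesssim\log(k+1)\qquad\text{for all }k\ge1 .
$$

*Proof:* Fix $k$, and let $d=1/(k+1)$ and $T=T(d)$. We construct a vector $w$ with

$$
|w|^2\lesssim T,\qquad \lambda^T(\tilde Cw-\tilde b(\bar x))\lesssim d\,|\lambda|/\sqrt\tau\quad\text{for all }\lambda\in\mathbb K. \tag{7}
$$

If $T>N$, the optimal solution has these properties. Otherwise, Lemma 3.2 gives an admissible trajectory from $(1-d)\bar x$ to the origin in $T$ steps. Add to it $d/\eta$ times an admissible trajectory from $\eta\bar x$ to the origin in $n$ steps, both continued by zero. The sum starts at $\bar x$, has cost $O(T)$ and ends at the origin. Let $w$ be its coordinates in (1).

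Only inequalities of the first $n$ stages can be violated, each by at most $d/\eta$ before scaling. An inequality with $C_i=0$ is not violated, because $\bar x$ is feasible. The remaining rows form a fixed finite set, so their scaling factors $p_i$ satisfy $p_i\le\sqrt{2/\tau}/|C_i|\lesssim1/\sqrt\tau$. This proves (7).

Let $\bar D=\max_{j\le k}D(\lambda^j)$. By (3), $D(\lambda^j)\ge0$ and $|\lambda^j|\le k\sqrt{2\tau\bar D}$ for $j\le k$. Hence (2) and (7) give

$$
D(\lambda^j)+|w-v^j|^2\le|w|^2+c\sqrt{\bar D},\qquad j\le k .
$$

Maximizing over $j$ yields $\bar D\le2|w|^2+c^2$. The case $j=k$ then yields $|v^k|^2\lesssim|w|^2+1\lesssim\log(k+1)$. ■

### C. The dichotomy

*Theorem 3.5:* Let Assumption 2.2 hold. For all sufficiently large $N$, the following statements are true.

(i) If the plant is finitely determined, then $\Lambda_N\lesssim1$. With $\tau=2/\|C\|^2$, FAMA satisfies $|v^k-v^\star|\lesssim1/k$ on all of $\mathbb X_N$.

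(ii) Otherwise, $\Lambda_N\ge e^{cN}$. Moreover, there is a state in $\mathbb S_N$ at which $|v^\star|^2\gtrsim N$ and

$$
|v^k-v^\star|\ge\tfrac12|v^\star|\qquad\text{for all }k\le e^{cN},
$$

for every scaling and every choice of $\beta_k\in[0,1]$.

(iii) If $\mathbb X_f$ is a polyhedron and $A,B,F_x,F_u,F_f$ are rational, then $\Lambda_N\le e^{O(N)}$.

*Proof:* (i) Fix $T\ge n$ with $\mathbb S_{T+1}=\mathbb S_T$. Let $d$ be small, $N\ge\max\{T,T(d)\}$ and $\bar x\in\mathbb X_N$. By Lemma 3.2, some input sequence steers $(1-d)\bar x$ to the origin in $T$ admissible steps. Applied at $\bar x$, it violates the constraints of these $T$ stages by $O(d)$ and ends within $O(d)$ of the origin.

These constraints are consistent. Hoffman's theorem [11] bounds the distance to the solution set of a consistent linear system by the violation, times a constant that depends only on the matrix. Hence an admissible trajectory from $\bar x$ also ends within $O(d)$ of the origin. For a small fixed $d$, it ends in $\mathbb S_n$. Therefore $\bar x\in\mathbb S_{T+n}=\mathbb S_T$, and $V_N(\bar x)\lesssim1$.

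We now use the argument of [5]. Choose $\omega>0$ so small that the stage and terminal constraints hold strictly on $\Omega=\{x^TPx\le\omega\}$ under $u=Kx$. Since $V_N(\bar x)\lesssim1$, the optimal trajectory enters $\Omega$ by a time $t_0$ that is independent of $N$ and $\bar x$. From then on, $v_t=0$ is feasible and hence optimal.

Thus only rows of the stages $t\le t_0$ can be active, and they form a fixed finite set. By the optimality conditions and Carathéodory's theorem, $-2v^\star$ is a non-negative combination of linearly independent active rows. Therefore $|\lambda^\star(\bar x)|\lesssim|v^\star|\lesssim1$. The bound on the iterates is (6).

(ii) Choose $\bar x\in\mathbb S_N\setminus\mathbb S_{N-1}$. This state is feasible under every scaling. Every admissible trajectory from it stays outside $\mathbb S_n$ for $t<N-n$. Hence $|v^\star|^2\gtrsim N$ for large $N$. If $c$ is small, Theorem 3.4 gives $|v^k|\le|v^\star|/2$ for $k\le e^{cN}$. Applying (6) to the unscaled problem with $k=\lfloor e^{cN}\rfloor$ gives $\Lambda_N\gtrsim\sqrt N e^{cN}$.

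(iii) Keep the states as variables. The negative cost gradient at the optimum has norm $O(\sqrt N)$. It is a combination of $O(N)$ linearly independent rows of the equalities and active inequalities, with non-negative coefficients on the latter.

After multiplication by a fixed integer, these rows are integer vectors of bounded norm. Their Gram determinant is at least one, and by Hadamard's inequality its principal minors are at most $e^{O(N)}$. The vectors of the dual basis, and hence the coefficients, therefore have norm at most $e^{O(N)}$. ■

*Remark 3.6:* For rational polyhedral data, $\Lambda_N$ is thus either bounded or $e^{\Theta(N)}$. The weights and the terminal set have no influence on which case occurs. For example, consider $x^+=ax+u$ with $a>1$, $|u|\le1$ and $|x|\le r$. Here $\mathbb S_t=[-s_t,s_t]$ with $s_0=0$ and $s_{t+1}=\min\{r,(s_t+1)/a\}$. The certificate is bounded if $r<1/(a-1)$ and at least exponential otherwise.

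## IV. Sample-Based Estimates

In [16, Section VI-B], $\Lambda_N$ is estimated by the largest multiplier norm among $N_s$ random states. The probabilistic guarantee given there is not affected by our results. However, the estimate can be exponentially smaller than $\Lambda_N$.

*Proposition 4.1:* Let Assumption 2.2 hold and $N\ge n$. Let $\bar x_1,\dots,\bar x_{N_s}$ be uniformly distributed on $\mathbb X_N$, and let $0<\gamma\le1/2$. Then $\mathbf E|\lambda^\star(\bar x_1)|\lesssim N$. Moreover, with probability at least $1-\gamma$,

$$
\max_i|\lambda^\star(\bar x_i)|\lesssim\frac{N_s}{\gamma}\log\frac{N_s}{\gamma}.
$$

*Proof:* Let $x\in\mathbb X_N$, $0<d\le1/2$ and $\bar x=(1-d)x$. The point $w=(1-d)v^\star(x)$ satisfies $b(\bar x)-Cw\in d\,b_0+\mathbb K$. It is strictly feasible, so a multiplier exists. Assumption 2.2 gives $b_0^T\lambda\gtrsim|\lambda|$ on $\mathbb K$. Hence (2) yields the Slater-type bound

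$$
d\,|\lambda^\star(\bar x)|\lesssim U(x)-U(\bar x). \tag{8}
$$

Integrate over $\bar x\in(1-d)\mathbb X_N$. The right-hand side becomes

$$
(1-d)^n\int_{\mathbb X_N}U-\int_{(1-d)\mathbb X_N}U\le nd\,\bar U\operatorname{vol}(\mathbb X_N).
$$

Dividing by $d$ and letting $d\to0$ proves the first claim.

If $\bar x\in(1-2d)\mathbb X_N$, then $x\in(1-d)\mathbb X_N$, and $U(x)\lesssim\log(1/d)$. This follows from Lemma 3.2 if $T(d)\le N$, and from $U\lesssim N$ otherwise. By (8), $|\lambda^\star(\bar x)|\lesssim d^{-1}\log(1/d)$. Each sample lies outside $(1-2d)\mathbb X_N$ with probability at most $2nd$. The choice $d=\gamma/(2nN_s)$ proves the second claim. ■

## V. Lossless Preconditioning

Scaling cannot remove the exponential growth, so we now admit every linear description of the feasible set. From here on, $\mathbb X_f$ is a polyhedron. Then $\Lambda_N<\infty$, by the argument with independent active rows used above.

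*Definition 5.1:* A *lossless preconditioner* is a finite system $\tilde Cv\le\tilde b(\bar x)$, with $\tilde b$ affine, that has the same solutions as $Cv\le b(\bar x)$ for every $\bar x\in\mathbb X_N$. It comes with a step-size $\tau>0$ satisfying $\tau\|\tilde C\|^2\le2$. We denote by $k_N(\epsilon)$ the least integer $\bar k\ge0$ for which some lossless preconditioner makes Algorithm 1 satisfy

$$
|v^k-v^\star|\le\epsilon\qquad\text{for all }k\ge\bar k\text{ and all }\bar x\in\mathbb X_N .
$$

Rows may be scaled, deleted or added in any number, and the choice may depend on $N$ and $\epsilon$. An invertible change of the primal variables leaves the dual function unchanged, so it offers no further freedom.

The rows that we add are surrogate constraints [10], formed from the optimal multipliers at selected states. The next lemma selects these states. It adapts Dudley's construction [7]; related coverings of the boundary layer of a convex body are used in [1]. Applied directly to the graph of $U$, that construction gives the power $\Gamma^{n/2}$. We gain one dimension because a bounded convex function can be steep only near the boundary of its domain.

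*Lemma 5.2:* Let $X\subset\mathbb R^n$ be compact, convex and contained in the ball of radius $r$. Let $U:X\to[0,\bar U]$ have a subgradient $g(x)$ with $|g(x)|\le\Gamma$ at every $x\in X$. Suppose that $\Gamma\ge2$ and $0<\delta\le1\le\bar U$. Then there are points $x_1,\dots,x_M\in X$ with

$$
M\le c_{n,r}\,(\bar U/\delta)^n\,\Gamma^{(n-1)/2}\log\Gamma
$$

such that $\max_j\{U(x_j)+g(x_j)^T(x-x_j)\}\ge U(x)-\delta$ for all $x\in X$.

*Proof:* Write $g=g(x)$ and $g'=g(x')$. The tangent plane at $x'$ underestimates $U(x)$ by at most $\mathcal E=(g-g')^T(x-x')$. We divide $X$ into classes according to $|g|$, and use the inequality $p^Tp'\le|p+p'|^2/4$. Constants in this proof depend only on $n$ and $r$.

The first class is $|g|\le G_0=\bar U^2/\delta$. Here set $\psi=x+g/G_0$, so that $\mathcal E\le G_0|\psi-\psi'|^2/4$. A maximal $(\delta/\bar U)$-separated set of values of $\psi$ has $O((\bar U/\delta)^n)$ elements. It provides each $x$ in the class with an $x'$ such that $\mathcal E\le\delta$.

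Let $\kappa=\delta/(4\bar U)$. The other classes are $G<|g|\le(1+\kappa)G$, where $G=G_0(1+\kappa)^i\le\Gamma$ and $i\ge0$. There are $O((\bar U/\delta)\log\Gamma)$ of them. Fix one, and set

$$
e=g/|g|,\qquad\psi=x+e,\qquad\rho=\sqrt{\delta/G}\in[\bar U/G,1].
$$

The subgradient inequality gives $e^T(x'-x)\le\bar U/G$ for all $x'\in X$. Hence $1-\rho\le\operatorname{dist}(\psi,X)\le1$. By Steiner's formula, the $\rho/2$-neighborhood of this shell has volume $O(\rho)$. A maximal $\rho$-separated set of values of $\psi$ therefore has $O(\rho^{1-n})=O((\Gamma/\delta)^{(n-1)/2})$ elements.

Let $x,x'$ belong to the class, with $|\psi-\psi'|\le\rho$. The numbers

$$
a=e^T(x-x')+\bar U/G,\qquad a'=e'^T(x'-x)+\bar U/G
$$

are non-negative, and $a+a'\le\rho^2/4+2\bar U/G$. Thus

$$
\mathcal E=|g|a+|g'|a'-(|g|+|g'|)\frac{\bar U}{G}\le(1+\kappa)\Big(\frac\delta4+2\bar U\Big)-2\bar U\le\delta .
$$

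Adding the numbers of points over all classes completes the proof. ■

*Theorem 5.3:* Let Assumption 2.2 hold with a polyhedral terminal set, and let $\theta_n=\min\{1,(n-1)/4\}$. For all $N\ge1$ and $0<\epsilon\le1$,

$$
k_N(\epsilon)\lesssim\big(\sqrt N/\epsilon\big)^{n+1}\,(2+\Lambda_N)^{\theta_n}\sqrt{\log(2+\Lambda_N)} .
$$

*Proof:* For $n\ge5$, the claim follows from (6) without preconditioning. Let $n\le4$ and $g(x)=S^T\lambda^\star(x)$. For $x,\bar x\in\mathbb X_N$,

$$
U(x)+g(x)^T(\bar x-x)=D(\lambda^\star(x);\bar x)\le U(\bar x).
$$

Hence Lemma 5.2 applies on $\mathbb X_N\subseteq\mathbb A_1$, with $\Gamma\lesssim2+\Lambda_N$ and $\delta=\epsilon^2/2$. Let $\mu_j=\lambda^\star(x_j)$, and append to the original constraints the redundant inequalities

$$
\mu_j^TCv\le\mu_j^Tb(\bar x),\qquad j=1,\dots,M .
$$

Each new row has norm $|C^T\mu_j|=2|v^\star(x_j)|\le2\sqrt{\bar U}$. Therefore $\|\tilde C\|^2\lesssim MN$.

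At the unit vector belonging to the $j$-th new row, the new dual function equals $D(\mu_j;\bar x)$. For each $\bar x\in\mathbb X_N$, one of these values is at least $U(\bar x)-\delta$. Use this unit vector as $\nu$ in (5), with $\tau=2/\|\tilde C\|^2$. We obtain

$$
|v^k-v^\star|^2\le\frac{\epsilon^2}{2}+\frac{\|\tilde C\|^2}{(k+1)^2}.
$$

Thus $k_N(\epsilon)\lesssim\sqrt{MN}/\epsilon$, and the bound on $M$ gives the claim. ■

*Remark 5.4:* For the scalar plant of Remark 3.6 with rational data and $r\ge1/(a-1)$, every scaling needs exponentially many iterations. Polynomially many redundant rows make the count polynomial. In general, Theorem 5.3 bounds iterations rather than arithmetic operations. For $n\ge2$ the number of added rows can be exponential in $N$.

## VI. An Example Attaining the Exponent

Let $n=q+1\ge2$. Consider the plant with state $x=(y,\sigma)\in\mathbb R^q\times\mathbb R$ and input $u\in\mathbb R^q$ given by

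$$
\begin{gathered}
y^+=u,\qquad\sigma^+=4\sigma+2\cdot\mathbf 1^Tu,\\
|\sigma|\le q,\qquad-1\le u^{(j)}\le1-2|y^{(j)}|,\quad j=1,\dots,q.
\end{gathered} \tag{9}
$$

It is controllable, and its constraints define a bounded polytope with the origin in its interior.

*Theorem 6.1:* Consider the plant (9), with any weights and any polyhedral terminal set that satisfy Assumption 2.2. For all $N\ge1$ and $\epsilon>0$,

$$
k_N(\epsilon)+1\gtrsim N^{-9/2}\,4^{\theta_n(N-c\epsilon\sqrt N)}. \tag{10}
$$

If $\mathbb X_f=\{|\sigma|\le q\}$, then for every fixed $\epsilon\in(0,1]$, as $N\to\infty$,

$$
\Lambda_N=4^{N+o(N)},\qquad k_N(\epsilon)=\Lambda_N^{\theta_n+o(1)} .
$$

We prepare the proof with two lemmas.

### A. Sensitivity of the optimal cost

Let $\phi$ be the tent map $s\mapsto1-2|s|$, applied to each component, and let $\pi(y)=(y,|y|^2-q/3)$. For $y\in[-1,1]^q$, the input $\phi(y)$ is admissible at $\pi(y)$ and leads to $\pi(\phi(y))$. This is the relation between the tent map and the parabola that is used in [19] and [2]. Define

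$$
\chi_T(y)=\pi(y)+\big(0,\tfrac q3\,4^{1-T}\big),\qquad N'=N-\lceil\log_2N\rceil .
$$

*Lemma 6.2:* Let $|y|_\infty\le3/4$. Then $\chi_T(y)\in\mathbb S_T$ for all $T\ge3$. For the problem with horizon $N$, and $3\le T\le N'$,

$$
U(\chi_N(y))-U(\chi_T(y))\ge c\,(N'-T)-O(1).
$$

*Proof:* Let $\xi$ be uniformly distributed on $[-2^{1-T},2^{1-T}]^q$. Average the tent trajectories that start at $\pi(y+\xi)$. The average is admissible and starts at $\chi_T(y)$. Each component of $\phi^T$ is a triangular wave of period $2^{2-T}$, so $\phi^T(y+\xi)$ is uniform on $[-1,1]^q$. The mean of $\pi$ over this cube is zero. The averaged trajectory therefore reaches the origin at time $T$.

Let $\zeta_t=(\pi(\phi^t(y)),\phi^{t+1}(y))$. For $t<T$, the averaged state-input pair is within $O(2^{t-T})$ of $\zeta_t$. Hence

$$
V_N(\chi_T(y))\le\sum_{t<T}\ell(\zeta_t)+O(1). \tag{11}
$$

Now consider any feasible trajectory from $\chi_N(y)$. Put $\Delta_t=\sigma_t+q/3-|y_t|^2$ and $e_t=\phi(y_t)-u_t\ge0$. The dynamics give

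$$
\Delta_{t+1}=4\Delta_t+4|y_t|^2-|\mathbf 1-u_t|^2\le4\Delta_t-|e_t|^2 .
$$

We have $4^{N-1}\Delta_0=q/3$, and the constraints give $\Delta_{N-1}\ge-5q/3$. Therefore

$$
\sum_{s\le N-2}4^{N-2-s}|e_s|^2\le2q,\qquad|\Delta_t|\lesssim4^{t-N}\quad(t<N).
$$

By the Cauchy–Schwarz inequality, for $t<N$,

$$
|y_t-\phi^t(y)|\le\sum_{s<t}2^{t-1-s}|e_s|\lesssim\sqrt N\,2^{t-N}.
$$

Thus $(x_t,u_t)$ is within $O(\sqrt N\,2^{t-N})$ of $\zeta_t$ for $t\le N-2$. Summing over $t<N'$ gives

$$
V_N(\chi_N(y))\ge\sum_{t<N'}\ell(\zeta_t)-O(1).
$$

The paraboloid misses the origin, so $\ell(\zeta_t)\ge c$. Subtracting (11) and using $V_N-U=O(1)$ proves the lemma. ■

### B. Size of the multipliers

*Lemma 6.3:* If $\mathbb X_f=\{|\sigma|\le q\}$, then $4^N/N^2\lesssim\Lambda_N\lesssim N4^N$ for large $N$.

*Proof:* For some $T=N'-O(1)$, the difference in Lemma 6.2 is at least one. By the subgradient inequality it is at most $\|S\|\Lambda_N|\chi_N(y)-\chi_T(y)|\lesssim\Lambda_N4^{-T}$. This proves the lower bound.

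For the upper bound, fix $\bar x\in\mathbb X_N$ and $0<d\le4^{-N}$. Replace $b$ by $b+d\mathbf 1$, and let $U^d$ and $\lambda^d$ be the optimal value and a multiplier of the relaxed problem. We claim that

$$
U(\bar x)-U^d\lesssim N4^Nd. \tag{12}
$$

Since $U(\bar x)\ge D(\lambda^d)=U^d+d\,\mathbf 1^T\lambda^d$, the claim gives $|\lambda^d|\lesssim N4^N$. Any limit point of $\lambda^d$ as $d\to0$ is then an optimal multiplier with the same bound.

To prove (12), we repair the relaxed optimal trajectory. Going forward in time, clip each component of $u_t$ to the interval allowed by the already corrected $y_t$. This changes $u_t$ by at most $2^{t+1}d$ per component and $\sigma_t$ by $O(4^td)$. The new trajectory satisfies the input constraints, and $|\sigma_N|\le q+O(4^Nd)$.

Next, compare an arbitrary trajectory that satisfies the input constraints with two extreme ones from the same initial state. The input $u_t=-\mathbf 1$ minimizes $\sigma_N$. All input differences have the same sign, so each is bounded by the difference in $\sigma_N$.

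The other extreme trajectory uses the feedback $u_t=\phi(y_t)$. In a fixed component, let $\delta_t$ be its input minus the given input, and let $e_t\ge0$ be the slack of the given input in its upper bound. Then $\delta_t=e_t+2\gamma_t\delta_{t-1}$, with $|\gamma_t|\le1$ and $\delta_{-1}=0$. Consequently,

$$
\sum_{t<N}4^{N-1-t}\delta_t\ge\sum_{s<N}4^{N-1-s}\Big(1-\sum_{i=1}^{N-1-s}2^{-i}\Big)e_s=\sum_{s<N}2^{N-1-s}e_s\ge\max_t|\delta_t| .
$$

So this feedback maximizes $\sigma_N$, and each input difference is again bounded by the difference in $\sigma_N$. In both comparisons, the backward recursion

$$
\sigma_t=(\sigma_{t+1}-2\cdot\mathbf 1^Tu_t)/4 \tag{13}
$$

extends the bound to the states, up to a constant factor.

If the clipped trajectory has $|\sigma_N|>q$, move it along the segment toward the appropriate extreme trajectory until $|\sigma_N|=q$. This is possible because $\bar x$ is feasible, and it changes each coordinate by $O(4^Nd)$. By (13), the resulting trajectory has $|\sigma_t|\le q$ for all $t$, so it is feasible. All its coordinates are bounded and within $O(4^Nd)$ of the relaxed optimum. This proves (12). ■

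### C. Lower bound for all lossless preconditioners

*Proof of Theorem 6.1:* Fix a lossless preconditioner that attains $\bar k=k_N(\epsilon)$, and let $D$ denote its dual function. We may assume $N\ge2$. Set $k=N(\bar k+1)$.

*Step 1: The dual gap at iteration $k$ is small.* For $j\ge\bar k+2$ we have $|\hat v^j-v^\star|\le3\epsilon$, and hence $|\hat v^j|^2\ge U(\bar x)-6\epsilon\sqrt{\bar U}$. The earlier iterates have total weight $\alpha_{\bar k+1}^2/\alpha_k^2\le4/N^2$ in (4). Taking $\nu=0$ there gives

$$
U(\bar x)-D(\lambda^k)\le c_1(1+\epsilon\sqrt N)\qquad\text{for all }\bar x\in\mathbb X_N. \tag{14}
$$

*Step 2: A cheaper trajectory must violate the constraints noticeably.* Let $T=N'-\lceil c_2(1+\epsilon\sqrt N)\rceil$. Choose $c_2$ so large that the lower bound in Lemma 6.2 exceeds the right-hand side of (14) by at least one. We will show that

$$
\bar k+1\gtrsim N^{-5/2}4^{\theta_nT}, \tag{15}
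$$

which implies (10). If $T<3$, then (15) is trivial, so let $T\ge3$.

For $y\in[-1/2,1/2]^q$, run FAMA at $\bar x=\chi_N(y)$. Let $w=v^\star(\chi_T(y))$, and let $r(y)=(\tilde Cw-\tilde b(\bar x))_+$ be its violation at $\bar x$. By (2),

$$
D(\lambda^k)\le U(\chi_T(y))+|\lambda^k|\,|r(y)| .
$$

The choice of $T$ therefore forces $|\lambda^k||r(y)|\ge1$. By (3), $|\lambda^k|\le k\sqrt{2\tau\bar U}$. Hence

$$
1\le2\tau\bar Uk^2|r(y)|^2\qquad\text{for all }y\in[-1/2,1/2]^q. \tag{16}
$$

*Step 3: Each row is violated little on average.* Let $y$ be uniform on $[-1/2,1/2]^q$. We claim that

$$
\mathbf E\,r_i(y)^2\lesssim|\tilde C_i|^2\,\bar U\,4^{-2\theta_nT}. \tag{17}
$$

If $\tilde C_i=0$, then $r_i=0$ because $\bar x$ is feasible. Otherwise, by homogeneity, assume $|\tilde C_i|=1$. Let $a$ be the coefficient of $\sigma$ in $\tilde b_i$, and put

$$
p(y)=\tilde b_i(\chi_N(y))+\sqrt{\bar U}.
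$$

This function is $a|y|^2$ plus an affine function. It is non-negative for $|y|_\infty\le3/4$, because these states have feasible solutions of norm at most $\sqrt{\bar U}$. Since $|w|\le\sqrt{\bar U}$ and $w$ is feasible at $\chi_T(y)$,

$$
r_i(y)\le\big(2\sqrt{\bar U}-p(y)\big)_+,\qquad r_i(y)\le2q\,a_+4^{-T}.
$$

We may thus assume $a>0$. Define $\rho>0$ by $a\rho^2=2\sqrt{\bar U}$, and let $y^\circ$ minimize $p$ over $\mathbb R^q$.

Suppose that $\rho\le1/4$ and $r_i(y)>0$, so that $p(y)<a\rho^2$. Then $|y-y^\circ|\le\rho$. Otherwise, a step of length $\rho$ toward $y^\circ$ would lower $p$ by more than $a\rho^2$, making it negative inside $[-3/4,3/4]^q$. For every $\rho$, the probability that $r_i(y)>0$ is therefore at most $\min\{1,(4\rho)^q\}$. It follows that

$$
\mathbf E\,r_i(y)^2\lesssim\bar U\min\{1,4^{-T}\rho^{-2}\}^2\min\{1,\rho^q\}\le\bar U\,(4^{-T}\rho^{-2})^{2\theta_n}\rho^{4\theta_n},
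$$

where the last inequality uses $\theta_n\le1$ and $4\theta_n\le q$. The powers of $\rho$ cancel, which proves (17).

*Step 4: The step-size rule limits the total weight of the rows.* The matrix $\tilde C$ has $Nq$ columns. However many rows it has,

$$
\tau\sum_i|\tilde C_i|^2\le\tau Nq\|\tilde C\|^2\le2Nq .
$$

Averaging (16) and using (17) gives $1\lesssim k^2N^34^{-2\theta_nT}$. This is (15), so (10) holds.

The statements for $\mathbb X_f=\{|\sigma|\le q\}$ follow from (10), Lemma 6.3 and Theorem 5.3. ■

*Remark 6.4:* Steps 3 and 4 explain the critical dimension. To resolve a boundary layer of thickness $1/\Lambda_N$ with steep rows, one must cover it with about $\Lambda_N^{(n-1)/2}$ caps. The step-size rule charges the square root of this number in iterations. From $n=5$ on, this is no cheaper than the $\Lambda_N$ iterations needed without the extra rows.

*Remark 6.5:* Theorem 6.1 concerns linear inequalities in the original variables, a cold start and a step-size fixed off-line. It does not cover added second-order cone constraints, auxiliary primal variables, warm starts or backtracking. Whether these can improve the exponent $\theta_n$ is left open.
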